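# LOFT: Sparse Attention Can Be Lossless for Deterministic Flow Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many visual generators push Gaussian noise through a deterministic flow whose velocity is a transformer, at a cost quadratic in the number $n$ of tokens. Sparse and "exact-or-approximate" attention lower this cost, but they change the distribution that is generated. We prove that this change can be removed. Our algorithm, **LOFT** (lossless flow transformer sampling), applies to transformers with analytic token maps and sufficiently small Euler steps. For a fixed architecture and sampler, it reproduces the joint law of all $n$ output tokens to total variation distance $\delta$, using $n\,\mathrm{polylog}(n/\delta)$ draws from the attention rows of one sparse draft pass. The weights computed by Piecewise Sparse Attention supply these draws, and for bounded scores the total time is near-linear. The flow injects no noise that could absorb an approximation error, so LOFT adds noise and then removes it using the flow's own density. Under the Orthogonal Vectors Hypothesis, accurately *evaluating* flows of the same class takes essentially quadratic time.

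## 1 Introduction

A flow-matching generator [23] draws a Gaussian seed $z$ and returns $\Psi(z)$, the result of $T$ Euler steps along a transformer. For long token sequences, its cost is dominated by the $n^2$ entries of each attention matrix.

Block-sparse methods [2, 3] keep a few key blocks per query and drop the others. Li et al. [1] replace the dropped blocks by Taylor expansions around their centroids. Their Piecewise Sparse Attention (PISA) aims to accelerate a pretrained model with no retraining and no loss of quality. They bound the error of one attention row and measure the effect on generation empirically.

Two obstacles stand between such a bound and a guarantee about what is generated. (1) *Small errors add up.* Shifting each of $n$ standard Gaussian tokens by $\varepsilon$ changes their joint law almost completely once $\varepsilon\gg n^{-1/2}$, and computing attention to inverse-polynomial accuracy is hard in general [5, 6]. (2) *The sampler is deterministic.* Rejection corrections [9, 10, 12] exploit the randomness in each step, and an Euler step has none. We therefore ask: *can one sample the output of the dense model without paying for dense attention?*

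We show that one can. LOFT never computes $\Psi(z)$ to high accuracy. It draws a slightly noisy copy $Y$ of $\Psi(z)$, and then draws from the conditional law of $\Psi(z)$ given $Y$. The second step involves the inverse flow and an $nd\times nd$ Jacobian determinant, where $d$ is the token dimension. We write the resulting log-density as an average of random functions that each read only a few tokens, and we use that representation to sample from it.

This paper makes three contributions.

1. We reduce high-accuracy sampling of a deterministic transformer flow to drawing keys from the attention rows of a single draft (Theorem 3.1). Scores may be arbitrarily large, and attention sinks are allowed.
2. We show that PISA's weights provide these draws (Corollary 3.2). Poor routing then costs time but cannot bias the output. For bounded scores we obtain, to our knowledge, the first near-linear high-accuracy sampler for such flows with polynomial dependence on the width.
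3. We prove conditional lower bounds (Theorem 4.1). They separate sampling from evaluation. They also show that a step-size restriction and a polynomial dependence on the flow's Grönwall factor are both necessary.

## 2 Related Work

**Sparse and Approximate Attention.** Block-sparse attention [2, 3], PISA [1] and importance sampling [4] approximate one attention call at a time. High-accuracy evaluation takes almost linear time for small scores in logarithmic dimension [5], and subquadratic time in fixed dimension [6, 7]. In general, even coarse approximation is conditionally hard [8], so some assumption on routing is unavoidable. We study the law of the final output. That sampling can be easier than evaluation is familiar in circuit complexity [20].

**Lossless and High-Accuracy Sampling.** Speculative sampling [9, 10] corrects a stochastic sampler but still runs the target model. Bernoulli factories [11] and the first-order rejection sampling of Chen, Chewi, Daskalakis and Rakhlin [12, 13] need only unbiased estimates. We use the latter for every single-token draw. The general samplers in [13] need an oracle for the log-density or its gradient, and their bounds for smooth targets involve about $\sqrt{nd}$ full gradient queries. Random batch methods [14] take linear time per step but leave a bias. In contrast, our cost is near-linear in $n$ and polylogarithmic in $1/\delta$.

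**Tools We Borrow.** Adding noise and resampling from the posterior is one round of the proximal sampler [15]. Branching representations of nonlinear equations go back to McKean [16]. Randomly truncated series for log-determinants appear in residual flows [17]. Poisson minibatches for Gibbs sampling appear in [18], and our mixing argument is Dobrushin's [19]. Our additions are the local representation of a transformer flow's density and a choice of token-dependent noise that keeps its posterior cheap to sample.

## 3 Methodology

### 3.1 Preliminaries

Write $|\cdot|$ for the Euclidean norm, and $\|x\|=\max_i|x_i|$ for $x\in(\mathbb R^d)^n$, with $n\ge2$. The velocity at step $t$ is $f^t(x)=u^L$, where $u^0=x$ and, for $l=1,\dots,L$,
$$
P_{ij}=\operatorname{softmax}_j\, s_{ij}(u_i^{l-1},u_j^{l-1}),\qquad
o_i=\sum_jP_{ij}V_j(u_j^{l-1}),\qquad
u_i^l=F_i(u_i^{l-1},o_i).
$$
The maps $s_{ij},V_j,F_i$ may depend on $t$, $l$, the positions and the prompt. Dot-product attention has $s_{ij}=\langle q_i,k_j\rangle$. Several heads can be written as consecutive layers.

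The dense sampler is
$$
x^0=z\sim N(0,I),\qquad x^{t+1}=x^t+hf^t(x^t),\qquad \Psi(z)=x^T,\qquad \tau=hT.
$$

**Assumptions.** We are given $M\ge2$ and $\kappa_1,\kappa_2\ge0$, with $\kappa:=\kappa_1+\kappa_2\ge1$, such that the following hold.

- **(A1)** The dimension $d$ and all hidden widths are at most $M$. Each of $s_{ij},V_j,F_i$ extends holomorphically to the tube $\{|\mathrm{Im}\,\cdot|<1/M\}$. There its derivative has norm at most $M$, and the map and its derivative can be evaluated in $M$ operations. On real arguments, $|V_j|\le M$.
- **(A2)** With $[\cdot]$ denoting the supremum of the norm over real arguments and all indices,
$$
\kappa_1\ge[\partial_uF]+2[\partial_oF][V][\partial_1s],\qquad
\kappa_2\ge[\partial_oF]\big([DV]+2[V][\partial_2s]\big).
$$

Then $\Lambda:=\kappa^L$ is the layerwise Lipschitz bound for $f^t$, and $e^{\Lambda\tau}$ is the Grönwall factor of the flow. Pre-norm blocks with regularized RMSNorm and GELU or SiLU satisfy (A1) for a suitable $M$. ReLU does not.

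We count operations on real numbers: arithmetic, comparisons, uniform random draws and elementary functions, with sine and cosine used only on bounded intervals.

**Row Samplers.** Given explicit token states at one layer, a *row sampler* returns, on request $i$, an independent index $j$ with probability $P_{ij}$. This is our only access to an attention matrix.

**Key Insights.**

*(1) Near a draft, the network is almost linear.* The linear part of attention is an average over keys, so it can be estimated by following one random key. Nonlinear terms are small enough to be sampled rarely. Every token of the exact flow, and of its inverse, therefore has a small unbiased estimator.

*(2) Total influence is near-linear in $n$.* A sink may influence all tokens, but the influences of all tokens sum to about $n$. We can afford to give each token work proportional to its influence.

### 3.2 Lossless Sampling

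**Formulation.** Split the seed as $z=z_0+\sigma_0\xi$, with independent $z_0\sim N(0,(1-\sigma_0^2)I)$ and $\xi\sim N(0,I)$. When $h\Lambda<1$, each Euler step is a diffeomorphism. Given $z_0$, the output $X=\Psi(z)$ then has density proportional to $e^{-U}$, where
$$
U(x)=\sum_{i}\frac{|x_i^0-z_{0,i}|^2}{2\sigma_0^2}+\sum_{t<T}\log\det\big(I+hDf^t(x^t)\big)\tag{1}
$$
and $x^0,\dots,x^T$ is the dense trajectory *ending* at $x$.

Let $Y_j=X_j+\sigma_j\xi_j'$, with fresh Gaussian noise $\xi'$. The conditional density of $X$ given $(z_0,Y)$ is proportional to
$$
\exp\Big(-U(x)-\sum_j\frac{|x_j-Y_j|^2}{2\sigma_j^2}\Big).\tag{2}
$$
A fresh draw from (2) has, unconditionally, exactly the law of $\Psi(z)$.

**Computational Challenge.** Neither $X$ nor $U$ can be evaluated cheaply. We instead show that, near the draft, $U$ is a sum of $n(T+1)$ expectations of bounded analytic functions, each reading a small random set of tokens.

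Call the expected number of these functions that read token $j$ its *load* $\mu_j$. Choosing $\sigma_j^2$ inversely proportional to an upper estimate of $\mu_j$ makes Gibbs sampling of (2) mix in logarithmically many sweeps. The draft is run from $z_0$ rather than $z$, so the noise levels reveal nothing about $\xi$.

> **Algorithm 1: LOFT**
>
> **Input:** a seed $z\sim N(0,I)$.
>
> 1. *Prepare.* Draw $z_0$ from its conditional law given $z$. Run the sampler from $z_0$, replacing each attention output by an average of a few sampled values. Estimate the loads and set the $\sigma_j$.
> 2. *Add noise.* Draw each $Y_j\sim N(\Psi(z)_j,\sigma_j^2I)$ by rejection, using unbiased estimators of $\Psi(z)_j$.
> 3. *Remove noise.* Starting from $x=Y$, run $O(\log(nT/\delta))$ Gibbs sweeps on (2), using the local representation of $U$.
>
> **Output:** $X'=x$.

**Error Analysis.** The following guarantee is proved in Appendices A and B.

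> **Theorem 3.1 (Lossless Sampling).** Assume (A1), (A2) and $h\Lambda\le1/8$. Let $0<\delta<1/2$ and
> $$\Xi:=e^{\Lambda\tau}\Lambda LTM\log(n/\delta).$$
> The output of LOFT satisfies
> $$\mathrm{TV}\big(\mathrm{Law}(X'),\mathrm{Law}(\Psi(z))\big)\le\delta,\qquad \Pr\big(\|X'-\Psi(z)\|>1/\Xi\big)\le\delta .$$
> LOFT builds $LT$ row samplers, one for each layer of each draft step. Its expected number of draws and other operations is at most $n\,\Xi^{C}$, for an absolute constant $C$.

The first inequality says that no test on the output distinguishes LOFT from the dense model with advantage above $\delta$. The second says that the two outputs are also close on the same seed.

### 3.3 Row Samplers from Piecewise Sparse Attention

For dot-product scores, split the keys into blocks of size $B$ with centroids $\bar k_J$, and select any set of blocks for each query. Following [1], let $\rho_i$ be the fraction of the attention mass of query $i$ that lies in its unselected blocks. Let $\eta_i$ be a known upper bound on $|\langle q_i,k_j-\bar k_J\rangle|$ over keys $j$ in those blocks $J$. One choice is $|q_i|$ times the largest block radius.

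**Corollary 3.2.** Under the assumptions of Theorem 3.1:

1. If all scores lie in $[-R,R]$, LOFT runs in expected time $n\,e^{2R}\,\Xi^{O(1)}$.
2. If $\rho_ie^{\eta_i}\le\chi$ on every row of the draft, LOFT runs in the time needed to tabulate PISA's exact and zeroth-order weights along the draft, plus $n(1+\chi)\Xi^{O(1)}$ in expectation.

*Proof.* For the first claim, propose a uniform key and accept it with probability $e^{s_{ij}-R}$.

For the second, give a selected key the weight $e^{s_{ij}}$, and a key in an unselected block $J$ the weight $e^{\eta_i+\langle q_i,\bar k_J\rangle}$. These weights dominate $e^{s_{ij}}$. They can be sampled in $O(\log n)$ time from prefix sums of PISA's table. By Jensen's inequality, $Be^{\langle q_i,\bar k_J\rangle}\le\sum_{j\in J}e^{s_{ij}}$. Rejection sampling therefore takes at most $1+\rho_ie^{\eta_i}$ trials on average. ∎

In [1], the quantities $\rho_i$ and $\eta_i$ control the error. Here they control only the running time.

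## 4 Lower Bounds

The Orthogonal Vectors Hypothesis (OVH) concerns two sets of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$. It states that no randomized algorithm detects an orthogonal cross pair in time $O(N^{2-\varepsilon})$, for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis [21], and we assume it in our model of computation.

**Theorem 4.1.** Assume OVH and fix $\varepsilon>0$. The following tasks are impossible, even with $L=\Lambda=1$, $M=\mathrm{polylog}\,n$, and row samplers that need no preprocessing and polylogarithmic time per draw.

1. *Evaluation:* for $T=1$ and $h=1/8$, computing $\Psi(z)$ on a given seed to error $1/(20n)$ in time $O(n^{2-\varepsilon})$.
2. *Long flows:* for fixed $\alpha\in(0,1]$, $h=1/8$ and $e^{\Lambda\tau}=\Theta(n^\alpha\log n)$, sampling to total variation distance $1/4$ in time $O(n^{1+\alpha-\varepsilon})$.
3. *Large steps:* for $T=h=1$, sampling to total variation distance $1/4$ in time $O(n^{2-\varepsilon})$.

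*Proof.* Take $\alpha=1$ in parts 1 and 3. Let $m=\lfloor N^{2\alpha/(1+\alpha)}\rfloor$, and split the input into $\lceil N/m\rceil^2$ instances with $m$ vectors per side.

Each instance $(a_i),(b_i)$ becomes a group of $2m$ tokens. The first $m$ have query $-(2\ln m)a_i$, key $b_i$ and value $1$. The other $m$ have zero query, key and value. These vectors are supplied as conditioning and do not depend on the state. Add a bias of $-10\ln n$ between different groups. Then $nm=\Theta(N^2)$ and $m=\Theta(n^\alpha)$.

A row can be sampled by rejection from weight $1$ on its own group and $n^{-10}$ elsewhere. The zero keys make the acceptance probability at least $1/3$.

Up to an error of $n^{-9}$, the attention output for $a_i$ is
$$o_i=\frac{Z_i}{m+Z_i},\qquad Z_i=\sum_j m^{-2\langle a_i,b_j\rangle}.$$
This is at least $1/(m+1)$ if $a_i$ has an orthogonal partner in its group, and at most $1/m^2$ otherwise.

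Take $d=1$ and $F(u,o)=o-u$. Then $\Lambda=1$ and $\Psi(z)=o+(1-h)^T(z-o)$.

In part 1, the computed value determines $o$ to within $1/(5m)$. In part 2, $\|z\|=O(\sqrt{\log n})$ with high probability, so $m\|\Psi(z)-o\|\to0$. In part 3, $\Psi(z)=o$. Each task thus decides the instance with probability at least $2/3$ in time $N^{2-\Omega(1)}$. ∎

So for a fixed architecture with cheap row samplers, $h\Lambda\le1/8$ and $T=n^{o(1)}$, almost linear sampling is possible whenever $\tau=o(\log n)$. Under OVH it is impossible in general when $\tau=\Theta(\log n)$.

## 5 Conclusion

Exact-or-approximate attention can serve as a proposal from which the dense model's output law is recovered, even when the sampler is deterministic. This is a complexity result, and we have not implemented it. The polynomial in Theorem 3.1 is large, and layerwise Lipschitz bounds for trained models are far too pessimistic to certify $h\Lambda\le1/8$ at practical step counts. Replacing $\Lambda$ by the sensitivity of the actual trajectory is the main question left open.

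## Appendix A. Local Representation of the Flow

**Notation.** "Poly" denotes a quantity at most $\Xi^{O(1)}$, with an absolute exponent. An *estimator of $w$ with bound $r$* is a random vector $W$ with $\mathbb EW=w$ and $|W|\le r$ always. Separate calls use independent randomness. Tuples of vectors carry the maximum of their norms.

A variable $Z\ge0$ has *scale* $A\ge1$ if $\mathbb Ee^{Z/A}\le2$. Geometric variables of constant mean have scale $O(1)$, and scales add under sums. If $Z_0$ has scale $A_0$, then by Jensen's inequality a sum of $Z_0$ conditionally independent variables of scale $A$ has scale $AA_0$.

### A.1 The Draft

Hats denote draft quantities. Set $\hat x^0=z_0$. At each layer, build a row sampler for the attention matrix $\hat P$ of the current draft states. Let $\hat o_i$ be an average of sampled values $\hat v_j$, and apply $F_i$. Euler steps are taken exactly. The only errors are the *defects*
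$$e_i=\sum_j\hat P_{ij}\hat v_j-\hat o_i,$$
one for each step, layer and token.

**Lemma A.1.** Let $1/\theta$ and $\log(1/\epsilon')$ be poly. With poly draws per row, the draft has the following property except with probability $\delta/10$. Every defect has a real estimator with bound $\theta$ that can be simulated, with poly draws, to total variation distance $\epsilon'$.

*Proof.* By Hoeffding's inequality in each coordinate and a union bound, all defects satisfy $|e_i|\le\theta/4$ with the stated probability.

Let $Z$ be a fresh sample average minus $\hat o_i$, reset to $0$ if its norm exceeds $\theta/2$. With poly samples, the reset has probability at most $\epsilon'\theta/(4M)$. Hence $|\mathbb EZ-e_i|\le\epsilon'\theta/2$.

The estimator equals $Z$ with probability $1-\epsilon'$, and $\mathbb EZ+(e_i-\mathbb EZ)/\epsilon'$ otherwise. It has mean $e_i$ and bound $\theta$, and $Z$ simulates it. ∎

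We use these exact estimators until the end of Appendix B.

**A layer in deviation form.** Let the layer's input be $\hat u+w$, and put $\Delta_{ij}=s_{ij}(\hat u_i+w_i,\hat u_j+w_j)-s_{ij}(\hat u_i,\hat u_j)$. Define
$$
g_{ij}(w_i,w_j)=\Big(w_i,\ e^{\Delta_{ij}}\big(V_j(\hat u_j+w_j)-\hat o_i\big)-(\hat v_j-\hat o_i),\ e^{\Delta_{ij}}-1\Big),
$$
$$
H_i(w,a,c)=F_i\Big(\hat u_i+w,\ \hat o_i+\frac a{1+c}\Big)-F_i(\hat u_i,\hat o_i).
$$
The exact attention weights are proportional to $\hat P_{ij}e^{\Delta_{ij}}$. The dense layer's output therefore differs from the draft's by exactly
$$
H_i(y_i),\qquad y_i=(0,e_i,0)+\sum_j\hat P_{ij}\,g_{ij}(w_i,w_j).\tag{3}
$$
Both $g_{ij}$ and $H_i$ vanish at $0$. By (A1), they are holomorphic near the closed ball of radius $r_0=1/(10M^2)$, and there they and their derivatives are bounded by poly.

Write $(A_{ij},B_{ij})=DH_i(0)Dg_{ij}(0)$. Explicitly,
$$
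A_{ij}=\partial_uF+\partial_oF\,(\hat v_j-\hat o_i)\,\partial_1s,\qquad
B_{ij}=\partial_oF\,\big(DV+(\hat v_j-\hat o_i)\,\partial_2s\big).
$$
By (A2), their operator norms are at most $\kappa_1$ and $\kappa_2$. The same calculation at an exact state shows that $f^t$ is $\Lambda$-Lipschitz in $\|\cdot\|$. By the contraction principle, each Euler step is a diffeomorphism.

### A.2 Estimators of the Trajectory

**Lemma A.2 (Taylor Estimator).** Let $g$ be holomorphic near the closed ball of radius $r_0$, with $|g|\le A$ there. Suppose its Taylor series has no terms of degree below $k_0\in\{1,2\}$. Given an estimator of $w$ with bound $a\le r_0/(2e)$, there is an estimator of $g(w)$ with bound $A(2ea/r_0)^{k_0}$. It uses one evaluation of $g$ and a number of calls of scale $O(1)$.

*Proof.* Draw $k\ge k_0$ with probability $2^{k_0-k-1}$. Draw estimators $W_1,\dots,W_k$ of $w$, and independent uniform points $\phi_1,\dots,\phi_k$ of the unit circle. Return
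$$
\frac{2^{k+1-k_0}}{k!}\Big(\frac{ka}{r_0}\Big)^k\,\bar\phi_1\cdots\bar\phi_k\;g\Big(\frac{r_0}{ka}\sum_{c=1}^k\phi_cW_c\Big).
$$
The bound follows from $k^k\le e^kk!$.

Averaging over the phases extracts the coefficient of $\phi_1\cdots\phi_k$ in the last factor. That coefficient is $(r_0/ka)^kD^kg(0)[W_1,\dots,W_k]$. Averaging over the $W_c$ and then over $k$ gives $\sum_kD^kg(0)[w,\dots,w]/k!=g(w)$. ∎

For real $\zeta$, the *forward* trajectory is the dense trajectory starting at $\hat x^0+\zeta$. The *backward* trajectory is the one ending at $\hat x^T+\zeta$. In either case let $w_i^{t,l}$ be its deviation from the draft, with $l=0$ denoting the state $x^t$. The deviations satisfy (3) together with, respectively,
$$
w_i^{t,0}=\zeta_i+h\sum_{t'<t}w_i^{t',L}\qquad\text{or}\qquad
w_i^{t,0}=\zeta_i-h\sum_{t\le t'<T}w_i^{t',L}.\tag{4}
$$

Let $\gamma=1/(2L)$. Define weights by $\omega_{t,0}=(1+4h\Lambda)^t$ in the forward case and $\omega_{t,0}=(1-4h\Lambda)^{t-T}$ in the backward case, and put $\omega_{t,l}=\omega_{t,0}(\kappa/(1-\gamma))^l$. Since $(1-\gamma)^L\ge1/2$, summing geometric series gives
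$$
1\le\omega_{t,l}\le2\Lambda e^{6\Lambda\tau},\qquad h\sum_{t'}\omega_{t',L}\le\tfrac12\omega_{t,0},\tag{5}
$$
where $t'$ ranges as in (4).

**Proposition A.3.** There is $r_*$, with $1/r_*$ poly, for which the following holds in both cases. Let $r\le r_*$, and suppose the defects have estimators with bound $r^2$. Then for each $w_i^{t,l}$ there is a random function $W(\zeta)$, computed by a recursion tree, such that:

1. The law of the tree does not depend on $\zeta$. Its size has scale $O(L^2)$, each vertex reads at most one $\zeta_j$, and its cost is poly times its size.
2. On the complex polydisc $\|\zeta\|\le r/2$, we have $|W|\le r\omega_{t,l}$, and $W$ is holomorphic in the interior.
3. For real $\zeta$ in this polydisc, $\mathbb EW(\zeta)=w_i^{t,l}$.

*Proof.* *Remainder.* Write (3) as $\sum_j\hat P_{ij}(A_{ij}w_i+B_{ij}w_j)+R_i$, where
$$
R_i=DH_i(0)\Big[(0,e_i,0)+\sum_j\hat P_{ij}\big(g_{ij}-Dg_{ij}(0)\big)(w_i,w_j)\Big]+\big(H_i-DH_i(0)\big)(y_i).
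$$
Suppose the inputs have estimators with bound $r\omega_{t,l-1}$. Drawing $j\sim\hat P_{i\cdot}$, applying Lemma A.2 with $k_0=1$ and adding a defect estimator gives an estimator of $y_i$ with bound $\mathrm{poly}\cdot r$.

Two applications with $k_0=2$ then give an estimator $\tilde R$ of $R_i$ with bound $\mathrm{poly}\cdot r^2$. Its number of calls to the inputs has scale $O(1)$, and so has mean at most an absolute constant $C_0\ge1$. Put $p=\gamma/(2C_0)$. Choose $r_*$ so small that these uses of Lemma A.2 are valid and $|\tilde R|\le pr$.

*Recursion.* For $l\ge1$, do the following, where $W_i$ and $W_j$ are recursive calls at layer $l-1$.

- With probability $(1-\gamma)\kappa_1/\kappa$, draw $j\sim\hat P_{i\cdot}$ and return $A_{ij}W_i$ divided by that probability.
- With probability $(1-\gamma)\kappa_2/\kappa$, draw $j\sim\hat P_{i\cdot}$ and return $B_{ij}W_j$ divided by that probability.
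- With probability $p$, return $\tilde R/p$.
- Otherwise return $0$.

For $l=0$, return $2\zeta_i$ with probability $1/2$. For each $t'$ in (4), with probability $h\omega_{t',L}/\omega_{t,0}$ return $\pm hW_i^{t',L}$ divided by that probability, using the sign in (4). Otherwise return $0$. By (5), these probabilities sum to at most $1$.

*Size.* The number $Z$ of children of any vertex has scale $O(1)$ and mean at most $1-\gamma/2$. So, for a small absolute $c>0$ and $\lambda=c\gamma$,
$$\mathbb Ee^{\lambda Z}\le1+(1-\gamma/2)\lambda+O(\lambda^2)\le e^{(1-\gamma/4)\lambda}.$$
Induction on the depth at which the tree is cut off gives $\mathbb E\exp(\tfrac14\gamma\lambda\cdot\text{size})\le e^\lambda\le2$. This proves part 1, and shows that the tree is almost surely finite.

*Bound.* Each branch respects the bound $r\omega_{t,l}$ if its children respect theirs, and each is holomorphic in its children. Part 2 follows by induction over the finite tree.

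*Mean.* For real $\zeta$, conjugating all phases conjugates the output, so the means are real. Given the choices at a vertex, its children are independent. By construction and Lemma A.2, the means therefore satisfy (3) and (4). They describe a real dense trajectory with the prescribed starting point or endpoint. That trajectory is unique because the Euler steps are bijective. ∎

### A.3 Estimators of the Density

**Proposition A.4.** Decrease $r_*$ by a poly factor if necessary. Under the hypotheses of Proposition A.3, with $1/\sigma_0$ poly, we have for real $\|\zeta\|\le r/2$
$$U(\hat x^T+\zeta)=\sum_{a=1}^{n(T+1)}\mathbb E\,G_a(\zeta).$$
Each $G_a$ is bounded by poly on the complex polydisc and holomorphic in its interior. It is computed by a tree as in Proposition A.3(1), with size of scale $O(L^3)$.

*Proof.* We use backward estimators. For the $i$-th quadratic term of (1), take $W^\top W'/(2\sigma_0^2)$, where $W$ and $W'$ are independent estimators of $w_i^{0,0}=x_i^0-z_{0,i}$.

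For the determinants, $h\Lambda\le1/8$ gives
$$
\log\det(I+hDf^t)=\sum_{i=1}^n\sum_{k\ge1}\frac{(-1)^{k+1}h^k}{k}\operatorname{tr}\big[(Df^t)^k\big]_{ii}.\tag{6}
$$
Here $Df^t=J^L\cdots J^1$ is the product of the layer Jacobians. By (3), each acts as
$$
(Jv)_i=\sum_j\hat P_{ij}(\tilde A_{ij}v_i+\tilde B_{ij}v_j),\qquad(\tilde A_{ij},\tilde B_{ij})=DH_i(y_i)\,Dg_{ij}(w_i,w_j).
$$
This pair is holomorphic in $(y_i,w_i,w_j)$ and equals $(A_{ij},B_{ij})$ at $0$. Apply Lemma A.2 to the difference. For small $r_*$, this gives estimators of $\tilde A_{ij}$ and $\tilde B_{ij}$ with operator-norm bounds $\kappa_1+\gamma/2$ and $\kappa_2+\gamma/2$.

Define one step of a walk, at token $i'$, as follows. Draw $j\sim\hat P_{i'\cdot}$. With probability $(\kappa_1+\gamma/2)/(\kappa+\gamma)$, stay at $i'$ and record an estimator of $\tilde A_{i'j}$. Otherwise move to $j$ and record an estimator of $\tilde B_{i'j}$. Divide the recorded matrix by the probability of the choice to stay or move.

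The resulting matrix has norm at most $\kappa+\gamma$. Its product with the indicator of arriving at $i''$ has mean $J_{i'i''}$.

Now draw $k\ge1$ with probability $2^{-k}$, and walk from $i$ through layers $L,\dots,1$, repeated $k$ times. Let $\Pi$ be the ordered product of the recorded matrices. Its norm is at most $(\kappa+\gamma)^{Lk}\le(2\Lambda)^k$. Return
$$\frac{(-1)^{k+1}(2h)^k}{k}\operatorname{tr}\Pi$$
if the walk ends at $i$, and $0$ otherwise.

This is bounded by $d(4h\Lambda)^k\le d$, and its mean is the $i$-th summand of (6). The number of calls to Proposition A.3 has scale $O(L)$, which gives the stated size. ∎

## Appendix B. Error Analysis of LOFT

We use one elementary fact, obtained by differentiating along the segment from $u$ to $u'$:
$$
\text{if }|u-u'|\le a,\text{ then the densities proportional to }qe^{-u}\text{ and }qe^{-u'}\text{ are within }a\text{ in TV.}\tag{7}
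$$

We also use [12, Theorem 3.1]. Suppose one can sample from $q$ and, for each $v$, draw independent copies of a variable $W\in[-1,1]$. Then first-order rejection sampling outputs $v$ with density proportional to $q(v)e^{\mathbb E[W\mid v]}$. With probability at least $1-\epsilon$, it uses at most $3e^2\log(2/\epsilon)$ copies.

### B.1 Drawing One Token

Put $b=1+\sqrt{2\log(20nd/\delta)}$ and $\iota=1/(16db)$. Except with probability $\delta/10$, all $nd$ coordinates of a standard Gaussian vector lie in $[-(b-1),b-1]$.

**Lemma B.1.** Let $Q=[-b\sigma,b\sigma]^d$, and let $u:Q\to\mathbb R$ be within $\iota$ of some linear function $\langle g^*,v\rangle$. Suppose that, for each $v\in Q$, we can draw independent unbiased estimates $\hat u(v)$ with
$$\mathbb E\big(|\hat u(v)-u(v)|-\iota\big)_+\le\epsilon\iota.\tag{8}$$
Then $O(d+\log(1/\epsilon))$ estimates suffice to sample the density proportional to $e^{-|v|^2/2\sigma^2-u(v)}$ on $Q$, to total variation distance $(d+2)\epsilon$.

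*Proof.* For each coordinate vector $\mathbf e_c$, set $g_c=\hat u(\sigma\mathbf e_c)/\sigma$. By (8) and Markov's inequality, all $c$ satisfy $\sigma|g_c-g_c^*|\le3\iota$, except with probability $d\epsilon$. In that case $|\langle g,v\rangle-u(v)|\le3\iota db+\iota\le1/4$ on $Q$.

Let $q$ be $N(-\sigma^2g,\sigma^2I)$ restricted to $Q$. This is a product of truncated one-dimensional Gaussians, each sampled in constant expected time [22]. Apply the cited theorem with $W=\langle g,v\rangle-\hat u(v)$, clipped to $[-1,1]$.

By (8), clipping changes the mean by at most $\epsilon$, which costs $\epsilon$ by (7). Stopping after $3e^2\log(2/\epsilon)$ estimates costs another $\epsilon$. ∎

### B.2 Proof of Theorem 3.1

**Parameters.** Choose, in this order,
$$r=\min\{r_*,1/\Xi\},\qquad r_1=\frac{r\,e^{-4\Lambda\tau}}{16},\qquad\sigma_0=\frac{r_1}{2b\sqrt d}.$$
Run the draft with $\theta=r_1^2$, and condition on the conclusion of Lemma A.1. We use radius $r_1$ for forward estimators and radius $r$ for backward ones. At real inputs we take real parts of the final estimators, which preserves their means.

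Regard each $G_a$ as a function of $x=\hat x^T+\zeta$. By Cauchy's estimate, its first and second derivatives with respect to $\|\cdot\|$ are at most some $\beta=\mathrm{poly}$ on the region $\|x-\hat x^T\|\le r/8$.

Let $S$ be the set of tokens that $G_a$ reads. Let $\nu$ be the sum over $a$ of the laws of $(S,G_a)$, restricted to trees of size at most $N$. By Proposition A.4, we can choose $N=\mathrm{poly}$ so that on this region
$$U_N(x):=\int G(x)\,d\nu\qquad\text{satisfies}\qquad|U_N-U|\le\delta/10.\tag{9}$$

A Poisson process of intensity $c\nu$ can be generated in expected time $cn\cdot\mathrm{poly}$. For each $a$, grow a Poisson$(c)$ number of trees and discard those larger than $N$.

Let $K=\lceil\log_2(10n^2(T+1)/\delta)\rceil$ be the number of sweeps. Put $\epsilon=\delta/(10n(K+1)(d+3))$ and $m=\lceil8\log(1/\epsilon)\rceil$.

**Loads.** Define $\mu_j=\nu\{j\in S\}$. Then $\mu_j\le n(T+1)$ and $\sum_j\mu_j\le n(T+1)N$. Draw a Poisson process of intensity $m\nu$, let $c_j$ count its points with $j\in S$, and set
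$$\hat\mu_j=\min\{n(T+1),\ 1+2c_j/m\}.$$
If $\mu_j\ge1$, then $\Pr(c_j<m\mu_j/2)\le e^{-m/8}\le\epsilon$. Hence $\hat\mu_j\ge\max\{1,\mu_j\}$ for all $j$, except with probability $\delta/10$. Moreover,
$$\mathbb E\sum_j\hat\mu_j\le n\cdot\mathrm{poly}.\tag{10}$$

Finally, set
$$
\varrho=\min\Big\{\frac r{32},\ \frac\iota\beta,\ \frac1{2\sqrt{\beta N}}\Big\},\qquad
\varrho_j=\frac{\varrho}{\sqrt{\hat\mu_j}},\qquad
\sigma_j=\frac{\varrho_j}{b\sqrt d}.
$$
The cube $Q_j=[-b\sigma_j,b\sigma_j]^d$ has Euclidean radius $\varrho_j$.

The draft and the $\sigma_j$ depend only on $z_0$ and on fresh randomness, so together with $z_0$ they are independent of $\xi$. Thus (2) remains the conditional law of $X$ when we also condition on them.

**Adding noise.** Except with probability $\delta/10$, we have $\|z-z_0\|\le r_1/2$. Proposition A.3 then gives estimators of $X_j-\hat x_j^T$ with bound $r_1e^{4\Lambda\tau}=r/16$. In particular, $\|X-\hat x^T\|\le r/16$.

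Average $\mathrm{poly}/\sigma_j^2$ of these estimators to obtain $\tilde x_j$ with $|\tilde x_j-X_j|\le\sigma_j$, except with probability $\epsilon$. The desired law of $v=Y_j-\tilde x_j$ has density proportional to $e^{-|v|^2/2\sigma_j^2-u(v)}$, where
$$u(v)=-\langle X_j-\tilde x_j,v\rangle/\sigma_j^2$$
is linear. Restricting every such $v$ to its cube $Q_j$ costs at most $\delta/10$ in total.

On $Q_j$, replacing $X_j$ by one estimate changes $u(v)$ by at most $b\sqrt d/\sigma_j$. By Hoeffding's inequality, an average of $\mathrm{poly}/\sigma_j^2$ estimates satisfies (8). Lemma B.1 now produces $Y_j$. Since $1/\sigma_j^2\le\mathrm{poly}\cdot\hat\mu_j$, the expected cost over all tokens is $n\cdot\mathrm{poly}$ by (10).

**Removing noise: the target.** Let $\mathcal Q=\prod_j(Y_j+Q_j)$. Under the exact joint law of $(X,Y)$, we have $\Pr(X\notin\mathcal Q)\le\delta/10$. This has two consequences.

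First, except with probability $\delta/10$, every $x\in\mathcal Q$ satisfies $\|x-\hat x^T\|\le2\varrho+r/16\le r/8$. Second, restricting (2) to $\mathcal Q$ changes it by at most $\delta/10$ on average.

By (7) and (9), replacing $U$ by $U_N$ costs another $\delta/10$. Call the resulting law on $\mathcal Q$ the *target*. Under it, the conditional density of $v=x_j-Y_j$ given the other tokens is proportional to $e^{-|v|^2/2\sigma_j^2-u(v)}$ on $Q_j$, where now
$$
u(v)=\int_{\{j\in S\}}\big[G(Y_j+v,x_{-j})-G(Y_j,x_{-j})\big]\,d\nu.\tag{11}
$$

**Removing noise: mixing.** A sweep resamples tokens $1,\dots,n$ in turn from these conditionals. It preserves the target.

Run two chains $x$ and $x'$, started at $Y$ and from the target respectively, and couple each update maximally. By the bound on second derivatives, their functions (11) differ by at most
$$
\beta\varrho_j\int_{\{j\in S\}}\ \sum_{k\in S\setminus\{j\}}2\varrho_k\mathbf 1[x_k\ne x_k']\ d\nu .
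$$
Let $p_k=\Pr(x_k\ne x_k')$. By (7), after token $j$ is updated,
$$
\varrho_jp_j^{\rm new}\le2\beta N\mu_j\varrho_j^2\max_k\varrho_kp_k\le2\beta N\varrho^2\max_k\varrho_kp_k\le\tfrac12\max_k\varrho_kp_k .
$$
So each sweep halves $\max_k\varrho_kp_k$, which is initially at most $\varrho$. After $K$ sweeps, the chains disagree with probability at most $2^{-K}\sum_j\sqrt{\hat\mu_j}\le\delta/10$.

**Removing noise: one update.** By Taylor's theorem, (11) is within $\mu_j\beta\varrho_j^2/2\le\beta\varrho^2/2\le\iota$ of a linear function.

Take a Poisson process of intensity $m\nu|_{\{j\in S\}}$, which we call a *batch for $j$*. Let $\hat u(v)$ be $1/m$ times the sum of the integrand of (11) over the batch. This is unbiased. Its jumps are at most $\beta\varrho_j/m\le\iota/m$, and its variance is at most $\mu_j\beta^2\varrho_j^2/m\le\iota^2/m$.

The Poisson exponential formula, with $e^y-1-y\le y^2$ for $|y|\le1$, gives
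$$\mathbb E\exp\Big(\pm\frac m{2\iota}(\hat u-u)\Big)\le e^{m/4}.$$
Integrating the resulting tail bound shows that the left side of (8) is at most $(4\iota/m)e^{-m/4}\le\epsilon\iota$. So Lemma B.1 performs the update using poly fresh batches.

It remains to generate the batches, since row samplers cannot directly find the trees that read a given token. We generate batches for all tokens at once. Draw a Poisson process of intensity $mN\nu$, and give each point a uniform label $c\in\{1,\dots,N\}$. Hand the point to the $c$-th smallest element of its set $S$, if there is one.

By Poisson splitting, the tokens receive *independent* processes, and token $j$ receives intensity $m\nu|_{\{j\in S\}}$. Repeating this poly times supplies all the sweeps. Generating and evaluating these batches costs $n\cdot\mathrm{poly}$ in expectation.

**Total error and cost.** Now replace the exact defect estimators by their simulations. The expected number of them is $n\cdot\mathrm{poly}$, independently of $\epsilon'$. Taking $\epsilon'=\delta/(n\cdot\mathrm{poly})$ in Lemma A.1 makes the two runs differ with probability at most $\delta/10$.

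We have incurred ten errors, each at most $\delta/10$:

- *Preparation:* failure of the draft, an underestimated load, and a large value of $\|z-z_0\|$.
- *Truncations:* restriction of the added noise, the event $X\notin\mathcal Q$, restriction of (2), and the approximation (9).
- *Simulation:* mixing, all single-token draws together with the estimates $\tilde x_j$, and simulation of the defects.

An exact draw from (2) has the law of $\Psi(z)$, so the total variation bound follows. When $X\in\mathcal Q$, the output $X'\in\mathcal Q$ satisfies $\|X'-X\|\le2\varrho\le1/\Xi$. This gives the second bound.

If $z$ or $\mathcal Q$ leaves its prescribed region, the algorithm stops with an arbitrary output. The laws of the tree sizes do not depend on the success of the draft, so the expected cost is $n\cdot\mathrm{poly}$ unconditionally. Row samplers are built only during the draft, once for each step and layer. ∎
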